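# Finding a Ski-rental Strategy Is Easier Than Checking It

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-stochastic ski-rental problem of Mądry and Panigrahi, an algorithm asks for quantiles of the input distribution and then commits to a deterministic strategy. They showed that a deterministic algorithm needs $\Omega(1/\varepsilon)$ queries to reach expected competitive ratio $\frac{e}{e-1}+\varepsilon$. We ask what changes when the distribution is fixed in advance, the queries are chosen at random, and the strategy may miss this target with probability $\delta\le 1/2$. For small $\varepsilon$, the optimal budget is $\Theta(\min\{1/\varepsilon,\sqrt{\ln(1/\delta)/\varepsilon}\})$, and non-adaptive queries achieve it. We also determine the budget, up to a constant factor, for every number of random bits. For constant $\delta$, finding a good strategy is cheaper than checking a given one, which can require $\Omega(\varepsilon^{-2/3})$ queries. Finally, with adaptive queries, we extend the square-root upper bound to a class of threshold problems with bounded sawtooth-shaped losses, which includes posted pricing.

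**Keywords and phrases** online optimization, semi-stochastic model, quantile queries, randomized query complexity

## 1 Introduction

Many online decisions are governed by a parameter, such as a timeout, that is set once and then used for a long time. A randomized online algorithm suggests drawing this parameter at random, but its guarantee is only an average over the draw. The value actually drawn may be a poor one for the population of inputs that it goes on to serve. To be confident in that value, one must learn something about the population.

The *semi-stochastic* model of Mądry and Panigrahi [12] measures how much. The algorithm first makes a limited number of queries about the input distribution, and then faces an input drawn from it. For ski rental, they proved that a deterministic algorithm can come within $\varepsilon$ of the optimal randomized ratio using $O(\varepsilon^{-3/2})$ quantile queries, and that it needs $\Omega(1/\varepsilon)$ queries even if it is adaptive.

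The adversary in their lower bound rearranges the distribution after it has seen the queries and the chosen strategy. The bound therefore says that a few answers cannot *prove* that a strategy is good. A population, however, exists before it is surveyed, and the survey can be designed at random. This raises the question studied here: *how many queries does it take to find a good deterministic strategy with high probability, if no proof is required?*

### 1.1 The ski-rental problem with random queries

Buying skis costs 1, renting costs 1 per unit of time, and the duration $x>0$ of skiing has a density. Let $F(t)=\Pr[x<t]$. The strategy $S(k)$ buys when the duration reaches $k$. As in [12], its performance is the expectation of the ratio,
$$r_F(k)=\mathbb E\left[\frac{x\cdot\mathbf 1[x<k]+(1+k)\cdot\mathbf 1[x\ge k]}{\min\{x,1\}}\right].$$
Let $\rho=\frac e{e-1}$ be the optimal randomized competitive ratio [10]. We call $k$ *good* if $r_F(k)\le\rho+\varepsilon$.

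A query is a number $y\in(0,1)$, and its answer is a number $\ell$ with $F(\ell)=y$. The adversary fixes $F$ first. The algorithm then tosses coins, asks at most $q$ queries, and outputs one threshold $k$. It *fails* if $k$ is not good. Our upper bounds hold for arbitrary truthful answers. Our lower bounds hold for adaptive algorithms, even if the answer is always the smallest valid one.

The first two theorems determine the optimal failure probability up to a constant factor in the exponent. Throughout, $\varepsilon_0>0$ is a sufficiently small universal constant.

▶ **Theorem 1** (Lower Bound). *There are universal constants $\gamma,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $0\le q\le\gamma/\varepsilon$, then every algorithm with budget $q$ fails on some distribution with probability at least*
$$\exp\left(-C\big((q+1)\sqrt\varepsilon+(q+1)^2\varepsilon\big)\right).$$

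▶ **Theorem 2** (Upper Bound). *For $0<\varepsilon\le 1/2$ and $q\ge2$, an explicit non-adaptive algorithm with budget $q$ fails on every distribution with probability at most*
$$\exp\left(-\big(q\sqrt\varepsilon+q^2\varepsilon\big)/500\right).$$
*It never fails if $q\ge 1+100/\varepsilon$.*

Thus a threshold drawn without any queries is good with probability only $O(\sqrt\varepsilon)$ in the worst case. To bring the failure probability down to $\delta\le1/2$, a budget of $\Theta(\min\{1/\varepsilon,\sqrt{\ln(1/\delta)/\varepsilon}\})$ is necessary and sufficient. The next theorem shows how this saving depends on the amount of randomness.

▶ **Theorem 3** (Coins versus Queries). *Let $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$, and let $b\ge0$ be an integer. Among algorithms that toss at most $b$ fair coins and fail with probability at most $\delta$ on every distribution, the minimum budget is*
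$$\Theta\left(\min\left\{\frac1\varepsilon,\ \sqrt{\frac{\ln(1/\delta)}{\varepsilon}}+\frac1{2^b\delta\varepsilon}\right\}\right),$$
*where the implied constants are universal.*

For constant $\delta$ this is $\Theta(2^{-b}/\varepsilon+1/\sqrt\varepsilon)$. Starting from the deterministic case, each coin essentially halves the budget until the square root is reached.

It would be natural to look for a good strategy by estimating the ratios of some candidates and keeping the best. Both accurate estimation and optimization turn out to be harder than our problem.

▶ **Theorem 4** (Checking and Optimizing). *Let $0<\varepsilon\le\varepsilon_0$, and consider randomized algorithms that succeed with probability at least $2/3$.*

*(a) Distinguishing $r_F(1/2)\le\rho$ from $r_F(1/2)>\rho+\varepsilon$ requires $\Omega(\varepsilon^{-2/3})$ queries.*

*(b) Finding $k$ with $r_F(k)\le\inf_{k'}r_F(k')+\varepsilon$ requires $\Omega(1/\varepsilon)$ queries.*

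Finally, the square root is not peculiar to ski rental. Consider a problem with an input $x\in[0,1]$ and finitely many strategies. We call it a *$V$-sawtooth problem* if the loss of each strategy $s$ has the form
$$\varphi_s(x)=a_s+J_s\cdot\mathbf 1[x\ge k_s]+w_s\big((x,1]\big).$$
Here $a_s\in\mathbb R$, $k_s\in[0,1]$ and $0\le J_s\le V$, and the $w_s$ are nonnegative measures, all bounded above by one measure $w$ on $[0,1]$ of total mass $V$. In words, each loss is nonincreasing in $x$ apart from one upward jump. The *value* $v$ is the best worst-case expected loss of a randomized strategy. For these problems we allow atoms, so an answer $\ell$ to the query $y$ satisfies $\Pr[x<\ell]\le y\le\Pr[x\le\ell]$.

▶ **Theorem 5** (Sawtooth Problems). *Let $0<\varepsilon\le V$ and $0<\delta\le1/2$. Every $V$-sawtooth problem has an adaptive randomized algorithm with budget*
$$O\left(\min\left\{V/\varepsilon,\ \sqrt{(V/\varepsilon)\ln(1/\delta)}\right\}\right)$$
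*that, on every distribution, outputs a strategy of expected loss at most $v+\varepsilon$ with probability at least $1-\delta$. The implied constant is universal. In particular, it does not depend on the number of strategies.*

Theorem 5 does not imply Theorem 2, because the ratio of $S(k)$ has a jump of size $1/k$.

### 1.2 Our Techniques

We compare $F$ with a fixed curve $B$ on which all thresholds in $(0,1]$ have the same ratio, slightly above $\rho$. A threshold $k$ does at least as well under $F$ if $F$ is above $B$ at $k$ and below $B$ on $(k,1]$. A single query compares the two curves at a point. The algorithm therefore tests some points and outputs the last one at which $F$ is above $B$.

Its error is the weighted area of the excursions of $F$ above $B$ that it overlooked. Since $F$ is monotone, a narrow excursion is also low, and its area is quadratic in its width. The task thus reduces to hitting an unknown family of intervals whose *squared* lengths add up to $\Omega(\varepsilon)$. A fixed set of $q$ points leaves gaps with squared lengths adding up to $\Omega(1/q)$, but a suitable random set is likely to hit any fixed family for which the sum is much larger than $1/q^2$. The lower bounds show that this hitting problem cannot be avoided.

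For sawtooth problems we have no explicit curve. We replace it by a decreasing sequence of curves, obtained by repeatedly moving probability mass onto the threshold of a strategy that is currently good.

### 1.3 Related Work

The closest work is [12]. Our lower bounds start from its tilted distribution, and our curve $B$ has the density of its nemesis distribution. Other forms of stochastic information for ski rental include samples [7] and predicted distributions [6, 11]. Dinitz et al. [8] study the tail risk of randomized ski rental on a fixed duration, without queries.

Quantile queries have also been studied in auction design [5, 9]. The goal there is to approach the optimum *for the given distribution*, which takes $\tilde\Theta(1/\varepsilon)$ queries for one buyer with values in $[0,1]$ [9]. Theorem 4(b) is the ski-rental analogue of that lower bound. Our saving comes from aiming at the minimax value instead.

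Randomization is known to help in numerical integration. Novak [13] showed that $q$ adaptive random evaluations integrate a bounded monotone function with optimal error $\Theta(q^{-3/2})$, compared with $\Theta(1/q)$ deterministically. Theorem 4(a) adapts this lower bound to our setting, and hiding bumps is a classical technique from the same area [1]. Baran, Demaine and Katz [2] found quadratic gaps between deterministic and randomized integration on individual Lipschitz functions.

We borrow two further ideas. The union bound in Section 4 follows the usual existence proof for dispersers (see [14]). In Section 5 we make an expensive search only when a cheap test shows that it will help, as in Chan's randomized optimization technique [4].

### 1.4 Roadmap

Section 2 contains the lower bounds (Theorems 1 and 4), and Section 3 the ski-rental algorithm (Theorem 2). Theorem 3 is proved in Section 4 and Theorem 5 in Section 5. Section 6 lists some open questions.

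## 2 Lower Bounds for Algorithms with Random Queries

We begin with a formula that is used for both the lower and the upper bounds. For $c>1$ and $0\le t\le1$, let
$$B_c(t)=c-(c-1)(1+t)e^{1-t}.$$
Then $B_c'(t)=(c-1)te^{1-t}$, $B_c(0)=-(e-1)(c-\rho)$ and $B_c(1)=2-c$.

▶ **Fact 1.** For $0<k\le1$,
$$r_F(k)=(1+k)\left(1+\int_k^1\frac{F(t)}{t^2}\,dt\right)-\frac{F(k)}k.$$
If $F$ is replaced by $B_c$, the right-hand side equals $c$.

**Proof.** We have $1/\min\{x,1\}=1+\int_0^1\mathbf 1[x<t]\,t^{-2}dt$. Therefore
$$r_F(k)=F(k)+(1+k)\left(1-F(k)+\int_k^1\frac{F(t)-F(k)}{t^2}\,dt\right),$$
which simplifies to the stated formula. Next, the derivative of $e^{1-t}/t$ is $-(1+t)e^{1-t}/t^2$, so
$$1+\int_k^1\frac{B_c(t)}{t^2}\,dt=\frac{c-(c-1)e^{1-k}}k.$$
Substituting this gives the second claim. ◀

We now construct the hard distributions. Fix $\theta\in[0,1/2]$ and an integer $n\ge1$. Divide $[3/4,1]$ into open *cells* $I_1,\dots,I_n$ of length $h=1/(4n)$. On cell $I_j$ place the tent $G_j(t)=\lambda_j\operatorname{dist}(t,\mathbb R\setminus I_j)$, where $\lambda_j$ is chosen so that
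$$\int_{I_j}\frac{G_j(t)}{t^2}\,dt=a:=\frac{h^2}{16}=\frac1{256n^2}.$$
The tent has area $\lambda_jh^2/4$, and $1\le t^{-2}\le16/9$ on the cell. Hence $1/8<\lambda_j\le1/4$.

For a set $M$ of *marked* cells, let $G_M$ be the sum of their tents, and define
$$F_M=(1-\theta)B_\rho+G_M\qquad\text{on }[0,1].$$
The remaining mass is spread uniformly over $[2,3]$. Since $B_\rho(0)=0$ and $B_\rho'>1/2$ on $[3/4,1]$, this is a distribution function with a density, and it is strictly increasing on $[0,1]$.

Write $r_M$ for $r_{F_M}$. By Fact 1, for $0<k\le1$,
$$r_M(k)=\rho+\theta(1+k-\rho)-\frac{G_M(k)}k+(1+k)\int_k^1\frac{G_M(t)}{t^2}\,dt.\tag{1}$$
In particular,
$$r_M(k)=\rho+\theta(1+k-\rho)+(1+k)|M|a\qquad\text{for }0\le k\le3/4,\tag{2}$$
where the case $k=0$ follows by monotone convergence. For $k>1$ we have $r_M(k)\ge r_M(1)$, because every duration in $[2,3]$ then has ratio at least 2.

We say that a query $y$ *probes* $I_j$ if $y\in F_\emptyset(I_j)$. Its answer depends only on whether $I_j$ is marked. The answer to a query that probes no cell does not depend on $M$. We also say that the output $k$ probes the cell containing it, if there is one.

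▶ **Lemma 6.** *Let $\varepsilon\le1/12$, $\theta=6\varepsilon$ and $|M|\ge K\varepsilon n^2$, where $K=1280$. If a deterministic algorithm probes no cell of $M$ when run on $F_\emptyset$, then it fails on $F_M$.*

**Proof.** The algorithm receives the same answers on $F_M$ as on $F_\emptyset$, so its output $k$ lies in no marked cell. If $k\le3/4$, then (2) gives
$$r_M(k)\ge\rho-6(\rho-1)\varepsilon+5\varepsilon>\rho+\varepsilon.$$
If $3/4<k\le1$, then $G_M(k)=0$, and (1) gives
$$r_M(k)\ge\rho+6(7/4-\rho)\varepsilon>\rho+\varepsilon,$$
since $\rho<1.582$. Finally, if $k>1$, then $r_M(k)\ge r_M(1)>\rho+\varepsilon$. ◀

**Proof of Theorem 1.** Let $\theta=6\varepsilon$, $p=q+1$, $n=\max\{4p,\lceil\varepsilon^{-1/2}\rceil\}$ and $m=\lceil K\varepsilon n^2\rceil$. Since $\varepsilon n^2\ge1$, we have $m\le(K+1)\varepsilon n^2$. Also, $\varepsilon n\le4\gamma+4\varepsilon+2\sqrt\varepsilon$, so $m\le n/2$ when $\gamma$ and $\varepsilon_0$ are small enough.

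Choose $M$ uniformly among the sets of $m$ cells. For any fixed outcome of the coins, the run on $F_\emptyset$ probes at most $p$ cells. The set $M$ avoids them with probability at least
$$\prod_{i=0}^{p-1}\left(1-\frac m{n-i}\right)\ge\left(1-\frac{4m}{3n}\right)^p\ge e^{-3mp/n}\ge e^{-3(K+1)\varepsilon np}.$$
The second inequality uses $1-z\ge e^{-2z}$ for $0\le z\le2/3$. By Lemma 6 and averaging, there is a fixed $M$ on which the algorithm fails with at least this probability. The theorem follows from $n\le4p+2\varepsilon^{-1/2}$. ◀

**Proof of Theorem 4.** (a) Let $d=\lfloor(2^{16}\varepsilon)^{-1/3}\rfloor$ and $n=16d^2$, so that $da=2^{-16}d^{-3}\ge\varepsilon$. Let $\theta=\frac{3na}{4(\rho-3/2)}$, which is less than $1/2$. By (2),
$$r_M(1/2)=\rho+\tfrac32\big(|M|-n/2\big)a.$$
The algorithm must therefore distinguish a uniformly random $M$ of size $n/2$ from one of size $n/2+d$.

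Suppose that $q\le n/8$. Fix the coins, and tell the algorithm whether each cell that it probes is marked. Given the history, let $p_0$ and $p_1$ be the probabilities that a newly probed cell is marked in the two cases. Then $3/7\le p_0\le4/7$ and $0\le p_1-p_0\le8d/(7n)$. The Kullback–Leibler divergence of this bit in the second case from the first is at most
$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{16d^2}{3n^2}.$$
By the chain rule, the divergence between the transcripts is at most $2d^2/(3n)=1/24$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/48}<1/3$. This is incompatible with success probability $2/3$. Hence $q>n/8=\Omega(\varepsilon^{-2/3})$.

(b) Let $\theta=0$ and $n=\lceil1/(128\varepsilon)\rceil-1$, and mark one uniformly random cell. Every threshold outside this cell has ratio at least $\rho$. By (1), the midpoint of the cell has ratio at most
$$\rho-\frac h{16}+2a\le\rho-\frac1{128n}<\rho-\varepsilon.$$
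So the algorithm succeeds only if its run on $F_\emptyset$ probes the marked cell. This has probability at most $(q+1)/n$. ◀

## 3 A Non-adaptive Algorithm for the Ski-rental Problem

The algorithm has two parameters: a number $\sigma\in(0,1/4]$ and a finite set $X\subset(0,1)$. Let $B=B_{\rho+\sigma}$ and $k_0=\sqrt\sigma$. Since $\rho+\sigma<2$, we have $0\le B'(t)\le et$ on $[0,1]$. In particular, $B(t)\le B(1)<1$, and
$$B(k_0)\le-(e-1)\sigma+e\sigma/2<0.$$

- The *candidates* are $k_0$, $1$, and the numbers $s^2$ with $s\in X$ and $s^2>k_0$.
- For every candidate $k$ with $B(k)>0$, the algorithm asks the query $B(k)$. The candidate *passes* if the answer is at most $k$. Candidates with $B(k)\le0$, including $k_0$, pass without a query.
- The algorithm outputs the largest candidate that passes.

This takes at most $|X|+1$ queries, all of which can be asked at once.

Define the *energy* $\mathcal E(U)$ of an open set $U\subseteq(0,1)$ to be the sum of the squared lengths of its connected components. Energy is monotone under inclusion. The next lemma is the main step of the analysis.

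▶ **Lemma 7.** *Let $\tau>0$ and $\eta=\min\{\sqrt\sigma,\tau/25\}$. For every $F$ there is an open set $U\subseteq(0,1)$ with $\mathcal E(U)\ge\eta$, depending only on $F$, $\sigma$ and $\tau$, with the following property. Whenever $X$ meets $U$, the output $k$ satisfies $r_F(k)\le\rho+\sigma+\tau$.*

**Proof.** Let $G=F-B$. Since $F$ is monotone, a candidate that passes has $G(k)\ge0$, and a candidate with $G(k)>0$ passes. By Fact 1,
$$r_F(k)=\rho+\sigma-\frac{G(k)}k+(1+k)\int_k^1\frac{G(t)}{t^2}\,dt.$$
Hence every passing candidate satisfies
$$r_F(k)\le\rho+\sigma+A(k),\qquad\text{where }A(k):=2\int_k^1\frac{\max\{G(t),0\}}{t^2}\,dt.\tag{3}$$
The function $A$ is continuous and nonincreasing, and $A(1)=0$. If $G(1)>0$ or $A(k_0)\le\tau$, then (3) gives the conclusion for every $X$, and we take $U=(0,1)$.

Otherwise, choose $k^*\in(k_0,1)$ with $A(k^*)=\tau$, and let
$$W=\{t\in(k^*,1):G(t)>0\},\qquad U=\{\sqrt t:t\in W\}.$$
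These sets are open. If $X$ meets $U$, then a candidate larger than $k^*$ passes, and (3) again gives the conclusion. It remains to bound the energy of $U$.

Let $(\alpha,\beta)$ be a component of $W$. Then $G(\beta)\le0$, also when $\beta=1$. For $\alpha<t<\beta$ we therefore have
$$G(t)\le F(\beta)-B(t)\le B(\beta)-B(t)\le\frac e2(\beta^2-t^2).$$
So the contribution of this component to $A(k^*)$ is at most
$$e\int_\alpha^\beta\frac{\beta^2-t^2}{t^2}\,dt=\frac{e(\beta-\alpha)^2}\alpha=e\left(1+\sqrt{\beta/\alpha}\right)^2\left(\sqrt\beta-\sqrt\alpha\right)^2.$$
If every component has $\beta<4\alpha$, then summing gives $\tau\le9e\,\mathcal E(U)\le25\,\mathcal E(U)$. If some component has $\beta\ge4\alpha$, then $\mathcal E(U)\ge(\sqrt\beta-\sqrt\alpha)^2\ge\alpha\ge\sqrt\sigma$. ◀

We now choose $X$ by stratified sampling. A *stratified set of size $n$* has one uniformly random point in each *stratum* $(\frac{j-1}n,\frac jn)$, $1\le j\le n$, and its points are independent.

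▶ **Lemma 8.** *If $\mathcal E(U)\ge\eta>0$, then a stratified set of size $n$ misses $U$ with probability at most $\exp(-\max\{n\sqrt\eta,\ n^2\eta/2\})$. If $n\eta\ge2$, it never misses $U$.*

**Proof.** A component of length at least $2/n$ contains a whole stratum, and is always hit. Suppose that all components are shorter, and let $|U|$ be the measure of $U$. Then $\eta\le\mathcal E(U)<2|U|/n$, which is impossible if $n\eta\ge2$. We also have $\eta\le\mathcal E(U)\le|U|^2$. Thus $|U|\ge\max\{\sqrt\eta,\ n\eta/2\}$.

If $U$ occupies a fraction $p_j$ of the $j$-th stratum, then it is missed with probability $\prod_j(1-p_j)\le e^{-n|U|}$. ◀

**Proof of Theorem 2.** Take $\sigma=\tau=\varepsilon/2$, so that $\eta=\varepsilon/50$. Let $X$ be a stratified set of size $n=q-1\ge q/2$. The failure bound follows from Lemmas 7 and 8, because
$$\max\left\{n\sqrt\eta,\ \frac{n^2\eta}2\right\}\ge\max\left\{\frac{q\sqrt\varepsilon}{15},\ \frac{q^2\varepsilon}{400}\right\}\ge\frac{q\sqrt\varepsilon+q^2\varepsilon}{415}.$$
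If $q\ge1+100/\varepsilon$, then $n\eta\ge2$, and the algorithm never fails. ◀

The result can also be stated without a target $\varepsilon$. In the following measure, lucky outputs cannot compensate for unlucky ones.

▶ **Corollary 9.** *As $q\to\infty$, the optimal worst-case value of $\mathbb E[\max\{r_F(k)-\rho,0\}]$ over algorithms with budget $q$ is $\Theta(1/q^2)$.*

**Proof.** For the lower bound, apply Theorem 1 with $\varepsilon=1/q^2$. For the upper bound, use a stratified set of size $n=q-1\ge4$, and let $\sigma=4/n^2$. For every $\tau>0$, Lemma 7 has either $\eta=2/n$ or $\eta=\tau/25$. In both cases Lemma 8 gives $\Pr[r_F(k)>\rho+\sigma+\tau]\le e^{-n^2\tau/50}$. Integrating over $\tau$ bounds the expectation by $54/n^2$. ◀

## 4 The Trade-off between Coins and Queries

An algorithm with $b$ coins chooses uniformly among $R=2^b$ deterministic algorithms. By Lemma 7, it suffices to find $R$ sets such that every open set of large energy meets most of them. We need the following estimate.

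▶ **Fact 2.** Let $Y$ be the sum of the squared lengths of the $d+1$ intervals into which $d\ge1$ independent uniform points divide $[0,1]$. Then $\mathbb E[e^{dY/8}]\le2$.

**Proof.** The vector of lengths is uniformly distributed on a simplex. The Dirichlet moment formula gives
$$\mathbb E[Y^m]=\sum_{m_0+\dots+m_d=m}\frac{m!}{\prod_im_i!}\cdot\frac{d!\prod_i(2m_i)!}{(d+2m)!}.$$
Doubling every letter of a word is injective, so $m!/\prod_im_i!\le(2m)!/\prod_i(2m_i)!$. The sum has $\binom{d+m}m$ terms. Hence
$$\mathbb E[Y^m]\le\frac{(2m)!}{m!}\cdot\frac{(d+m)!}{(d+2m)!}\le\frac{4^m\,m!}{d^m},$$
and $\mathbb E[e^{dY/8}]\le\sum_{m\ge0}2^{-m}=2$. ◀

▶ **Lemma 10.** *Let $\eta>0$, $0<\delta\le1/2$ and*
$$n\ge\max\left\{\frac{32}{\delta R\eta},\ \sqrt{\frac{32\ln(e/\delta)}\eta}\right\}.$$
*There are $n$-point sets $X_1,\dots,X_R\subset(0,1)$ such that every open set of energy at least $\eta$ is missed by at most $\delta R$ of them.*

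**Proof.** Let $d=\lfloor\delta R\rfloor+1$, so that $\delta R<d\le R$. Choose the $X_i$ as independent stratified sets. By monotonicity of energy, it suffices to show that, with positive probability, the complement in $(0,1)$ of the union of any $d$ of them has energy less than $\eta$.

Fix $d$ of the sets. Their union has $d$ independent uniform points in each stratum, so each component of its complement meets at most two strata. Splitting the components at the stratum boundaries reduces the energy by a factor of at most 2. The energy is therefore at most $2n^{-2}\sum_{j=1}^nY_j$, where the $Y_j$ are independent copies of $Y$. By Fact 2 and Markov's inequality, it reaches $\eta$ with probability at most $2^ne^{-d\eta n^2/16}$.

There are $\binom Rd\le(e/\delta)^d$ choices of the $d$ sets. By the assumption on $n$, both $n$ and $d\ln(e/\delta)$ are at most $d\eta n^2/32$. The union bound is therefore less than 1. ◀

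**Proof of Theorem 3.** For the upper bound, let $\sigma=\tau=\varepsilon/2$ and $\eta=\varepsilon/50$. Use the coins to select one of the sets of Lemma 10, and run the algorithm of Section 3. By Lemma 7 it fails with probability at most $\delta$, and its budget is
$$O\left(\sqrt{\frac{\ln(1/\delta)}\varepsilon}+\frac1{\delta R\varepsilon}\right).$$
Alternatively, by Lemma 8, any fixed outcome of a stratified set of size $\lceil100/\varepsilon\rceil$ gives an algorithm that needs no coins and never fails.

For the lower bound, consider an algorithm with budget $q$ and failure probability at most $\delta$. Let $p=q+1$ and $z=p\sqrt\varepsilon$. By Theorem 1, either $q>\gamma/\varepsilon$ or $C(z+z^2)\ge\ln(1/\delta)\ge\ln2$. In the second case $z$ is bounded below by a positive constant, and so $z^2=\Omega(\ln(1/\delta))$. Thus, for any number of coins,
$$p=\Omega\left(\min\left\{\frac1\varepsilon,\ \sqrt{\frac{\ln(1/\delta)}\varepsilon}\right\}\right).\tag{4}$$

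Next, fix $d=\lfloor\delta R\rfloor+1$ outcomes of the coins, and use the construction of Section 2 with $\theta=6\varepsilon$ and $n=2dp$. The corresponding $d$ runs on $F_\emptyset$ probe at most $n/2$ cells in total. Mark all the other cells. If $n\le1/(2K\varepsilon)$, then $|M|\ge n/2\ge K\varepsilon n^2$. By Lemma 6 all $d$ runs fail on $F_M$, which is impossible since $d/R>\delta$. Hence
$$p>\frac1{4K\varepsilon d}\ge\frac1{8K}\min\left\{\frac1\varepsilon,\ \frac1{\delta R\varepsilon}\right\}.\tag{5}$$
Together, (4) and (5) give the claimed bound for $p$. When $\varepsilon_0$ is small, (4) also forces $p\ge2$, so that $q\ge p/2$. ◀

## 5 An Adaptive Algorithm for Sawtooth Problems

We now prove Theorem 5. We again describe a distribution by the function $F(t)=\Pr[x<t]$. By Fubini's theorem, the expected loss of strategy $s$ is
$$\Phi_F(s)=a_s+J_s\big(1-F(k_s)\big)+\int F\,dw_s.\tag{6}$$
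By averaging, every distribution has a strategy with expected loss at most $v$. Let $\Lambda=V/\varepsilon\ge1$ and $L=\ln(2/\delta)$, and let $N\ge4\Lambda$ be an integer to be fixed later.

**Discretizing the input.** Draw $u$ uniformly from $(0,1)$, and let $z_m$ be the answer to the query $(m-u)/N$, for $1\le m\le N$. The algorithm will ask only some of these queries. Only countably many queries have more than one valid answer, so almost surely $z_1\le\dots\le z_N$ are determined by $F$ and $u$. We condition on such a $u$.

Let $Z(t)$ be the fraction of the $z_m$ that are less than $t$. If $z_m<t$, then $(m-u)/N\le F(t)$, and if $z_m\ge t$, then $(m-u)/N\ge F(t)$. Hence $|Z-F|\le1/N$ everywhere, and (6) gives
$$|\Phi_Z(s)-\Phi_F(s)|\le2V/N\le\varepsilon/2\qquad\text{for all }s.\tag{7}$$

**A decreasing sequence of curves.** The following process uses no queries. Place pebbles numbered $1,\dots,N$ at the point 0. For $i=0,1,\dots$, let $P_i(t)$ be the fraction of pebbles strictly to the left of $t$ at the start of step $i$. Step $i$ is as follows.

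- Choose a strategy $s_i$ with $\Phi_{P_i}(s_i)\le v$, and let $k_i$ be its threshold $k_{s_i}$.
- If $P_i(k_i)=0$, set $T=i$ and stop. Otherwise, move pebble number $NP_i(k_i)$ to $k_i$.

The pebble that moves is the last one to the left of $k_i$, so the pebbles remain in order. They move only to the right, among finitely many positions. Hence the process stops, and $P_0\ge P_1\ge\dots\ge P_T$.

Let $i(m)$ be the step in which pebble $m$ first moves strictly to the right of $z_m$, with $i(m)=T$ if this never happens. It can be computed from $z_m$. For $0\le i\le T$,
$$i(m)<i\iff\text{pebble $m$ is strictly to the right of $z_m$ at the start of step $i$.}\tag{8}$$
Finally, let $A_i=\int\max\{Z-P_i,0\}\,dw$. This quantity is nondecreasing in $i$.

▶ **Lemma 11.** *If $i=i(m)$ for some $m$, then $\Phi_F(s_i)\le v+A_i+\varepsilon/2$.*

**Proof.** We claim that $Z(k_i)\ge P_i(k_i)$. If $i=T$, the right-hand side is zero. Otherwise pebble $m$ moves to $k_i>z_m$ in step $i$, and so $Z(k_i)\ge m/N=P_i(k_i)$. By (6) and $w_{s_i}\le w$, it follows that $\Phi_Z(s_i)\le\Phi_{P_i}(s_i)+A_i\le v+A_i$. Now apply (7). ◀

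**The algorithm.** At all times, let $I$ be the minimum of $i(m)$ over the indices $m$ for which $z_m$ has been queried. The algorithm outputs $s_I$ at the end.

If $L>\Lambda$, it takes $N=\lceil4\Lambda\rceil$ and queries every $z_m$. Otherwise, it takes
$$n=\lceil\sqrt{2\Lambda L}\rceil,\qquad g=\lceil4\Lambda/n\rceil,\qquad N=ng,$$
and proceeds as follows.

- Query $z_g,z_{2g},\dots,z_{ng}$.
- Draw $t_1,\dots,t_n$ independently from $w/V$. For each of these points $t$ in turn, test whether $Z(t)>P_I(t)$. If so, find $m=NZ(t)$ by binary search, and query $z_m$.
- Give up, returning any strategy, if more than $\log_2(2(n+1)/\delta)$ searches are called for.

A test takes at most one query, because it is positive exactly when the index $m'=NP_I(t)+1$ satisfies $m'\le N$ and $z_{m'}<t$. A search takes at most $\lceil\log_2g\rceil+1$ queries, because the initial queries leave at most $g$ possible values of $NZ(t)$.

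**Proof of Theorem 5.** By Lemma 11, the output is acceptable whenever $A_I\le\varepsilon/2$. If $L>\Lambda$, then (8) shows that no pebble is to the right of its $z_m$ at the start of step $I$. Thus $Z\le P_I$ and $A_I=0$, and the budget is $O(\Lambda)$.

Suppose now that $L\le\Lambda$. The budget is
$$2n+O\big((L+\log(2\Lambda))\log(2\Lambda/L)\big)=O(\sqrt{\Lambda L}).$$
It remains to bound the failure probability.

Let $j(t)$ be the first index $i\le T$ with $Z(t)>P_i(t)$, or $\infty$ if there is none. We claim that
$$I<j(t)\quad\text{once the point $t$ has been processed.}\tag{9}$$
If the test is negative, this follows from the monotonicity of the $P_i$. If it is positive, let $m=NZ(t)$. Then $z_m<t$, while fewer than $m$ pebbles are to the left of $t$ at the start of step $j(t)$. By (8), $i(m)<j(t)$, which proves the claim.

We first bound the probability of giving up, by considering the run with no limit on searches. By (9), the point $t_l$ calls for a search only if $j(t_l)$ is strictly smaller than $j(t_1),\dots,j(t_{l-1})$. These values are independent and identically distributed. Break ties among them uniformly at random. The events that the $l$-th value is the smallest so far are then independent, with probabilities $1/l$. The number $H$ of searches therefore satisfies
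$$\mathbb E[2^H]\le\prod_{l=1}^n(1+1/l)=n+1.$$
By Markov's inequality, the algorithm gives up with probability at most $\delta/2$.

We next bound the probability that this run ends with $A_I>\varepsilon/2$. We may assume that there is a first index $i^*$ with $A_{i^*}>\varepsilon/2$, and we need to show that $I<i^*$. There are two cases.

Suppose that $Z(t)-P_{i^*}(t)\ge1/n$ for some $t$. There are then at least $g$ consecutive indices $m$ with $NP_{i^*}(t)<m\le NZ(t)$, and by (8) all of them have $i(m)<i^*$. One of them is a multiple of $g$, so $I<i^*$ after the initial queries.

Otherwise, $Z-P_{i^*}<1/n$ everywhere. Since $A_{i^*}>\varepsilon/2$, the set $\{t:Z(t)>P_{i^*}(t)\}$ has $w$-measure at least $n\varepsilon/2$. If some $t_l$ falls in this set, then $I<j(t_l)\le i^*$ by (9). The probability that none does is at most $\exp(-n^2\varepsilon/(2V))\le\delta/2$. ◀

**Posted pricing.** A seller posts a price $p$, and a buyer with value $\xi\in[0,1]$ buys if $\xi>p$. The seller's regret is $\xi-p\cdot\mathbf 1[\xi>p]$. In terms of $x=1-\xi$, it equals
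$$-p+p\cdot\mathbf 1[x\ge1-p]+(1-x),$$
so any finite set of prices gives a 1-sawtooth problem. A random price with density $1/p$ on $[1/e,1]$ has expected regret at most $1/e$ for every $\xi$, and this is the minimax regret [3]. Rounding prices down to multiples of $\varepsilon/2$ loses at most $\varepsilon/2$. By Theorem 5, $O(\sqrt{\ln(1/\delta)/\varepsilon})$ quantile queries suffice to find, with probability at least $1-\delta$, a single price with expected regret at most $1/e+\varepsilon$.

**Optimality of the exponent.** For small $\varepsilon$, consider the 1-sawtooth problem with losses $\varphi_k(x)=\mathbf 1[x\ge k]+k-x$, where $k\in\{1/D,2/D,\dots,1\}$ and $D=\lceil1/\varepsilon\rceil$. The uniform mixture shows that $v\le(1+\varepsilon)/2$. Divide $[0,1]$ into $n=\lfloor(16\varepsilon)^{-1/2}\rfloor$ equal cells, and let $F(t)=t+G(t)$, where $G$ is a tent of slope $1/2$ on a uniformly random cell. Every threshold outside this cell has expected loss $\frac12+\frac1{8n^2}>v+\varepsilon$. As in the proof of Theorem 4(b), success with probability $2/3$ requires $\Omega(n)=\Omega(\varepsilon^{-1/2})$ queries.

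## 6 Conclusion and Future Work

We determined, up to constant factors, how many quantile queries are needed to find a ski-rental strategy of ratio $\frac e{e-1}+\varepsilon$ for small $\varepsilon$, in terms of the failure probability and the number of coins. With constant failure probability, the budget is the square root of the deterministic one, and is too small to check a given strategy in general.

Several questions remain. The sets in Lemma 10 come from the probabilistic method, and we do not know an explicit construction with the same parameters. The algorithm for sawtooth problems is adaptive, and we do not know whether it has to be. Finally, in problems such as multislope ski rental a strategy has several thresholds, and its loss has several jumps. It would be interesting to know whether random queries give a quadratic saving there as well.

## References

1. N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31(4), 2015. Russian original, 1959.
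2. I. Baran, E. D. Demaine, and D. A. Katz. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica*, 50(2), 2008.
3. D. Bergemann and K. H. Schlag. Pricing without priors. *J. European Economic Association*, 6(2–3), 2008.
4. T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.*, 22(4), 1999.
5. J. Chen, B. Li, Y. Li, and P. Lu. Bayesian auctions with efficient queries. arXiv:1804.07451, 2018.
6. Q. Cui and M. Dinitz. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104, 2026.
7. I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian, and N. Zarifis. Learning online algorithms with distributional advice. In *ICML*, 2021.
8. M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Controlling tail risk in online ski-rental. arXiv:2308.05067, 2023.
9. Y. Hu, Z. Huang, Y. Shen, and X. Wang. Targeting makes sample efficiency in auction design. In *EC*, 2021.
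10. A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.
11. J. Kim and C. Fan. Robust and consistent ski rental with distributional advice. arXiv:2603.29233, 2026.
12. A. Mądry and D. Panigrahi. The semi-stochastic ski-rental problem. In *FSTTCS*, pages 300–311, 2011.
13. E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.*, 115(1), 1992.
14. J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13(1), 2000.
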